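\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\PP}{\mathcal P}
\newcommand{\jj}{\mathrm j}

\title{Sampling of bandlimited curves: a proof by counting shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sampling theorem of Poddar and Jacob, which recovers the zero set of a bandlimited function of two variables from finitely many of its points. Suppose that a function annihilates the samples but misses an irreducible factor of the curve. We show that its shifts, the shifts of that factor, and one Lagrange polynomial per sample on that factor are linearly independent in a thin strip of frequencies. Comparing their number with the size of the strip gives the theorem. The proof uses only linear algebra and unique factorization of polynomials, and does not call on B\'ezout's theorem. It also requires fewer samples than the original statement, and we show that the resulting count is optimal for irreducible curves.
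\end{abstract}

\section{Introduction}
The reconstruction of a two-dimensional signal from its zero crossings has been studied since the 1980s \cite{curtis,zakhor}. Poddar and Jacob \cite{pj} connected this problem with kernel methods. Their main result \cite[Propositions 1--3]{pj} describes the null space and the rank of a matrix of exponential features, once every irreducible component of a bandlimited planar curve carries enough samples. It holds for every placement of the samples. Later results of Zou and Jacob \cite{zj} need fewer samples and apply in any dimension, but assume that the samples are random.

Our aim is to prove the worst-case theorem from first principles, as simply as possible. The easy half of the theorem is an upper bound on the rank, found by counting the shifts of one filter inside a rectangle. We obtain the hard half by counting the shifts of \emph{two} filters inside a strip. The strip is one row too narrow to hold their convolution, which keeps the two families of shifts independent. The whole argument is Lemma~\ref{count} and the short deduction after it.

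The earlier proof is due to Zou, Poddar and Jacob \cite{zpj}, and the count of shifts for one filter goes back to Ongie and Jacob \cite{oj}. Like \cite{zpj}, we treat one irreducible factor at a time. There, the difficulty is carried by B\'ezout's inequality \cite[Lemma 5]{zpj}. The sampling theorem for one factor is itself an inequality of this type, so a self-contained proof has to establish one. The bound in Lemma~\ref{count} is the classical bidegree form of B\'ezout's inequality, and Zakhor and Izraelevitz \cite{zakhor} already used a bound of this form for zero crossings. Our contribution is the route to it, which takes one ingredient from each of the two standard elementary proofs.
\begin{itemize}
\item The resultant proof \cite[Ch.~8, \S7]{clo} shows that Sylvester's determinant is nonzero and bounds its degree. It then needs a change of coordinates, or a multiplicity argument, for zeros that share a coordinate. We keep only Sylvester's restriction on the degrees of $u$ and $v$ in $uf+vg$.
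\item The dimension-counting proof \cite[\S5.3]{fulton}, \cite{guth} is the closest to ours. It lets the degrees grow in both variables. It must therefore compute the kernel of $(u,v)\mapsto uf+vg$, or estimate the dimensions of two successive quotients. We keep its use of interpolation to turn points into dimensions.
\end{itemize}
The two ingredients fit together because the interpolating polynomials already lie in Sylvester's strip. As a result, we need no determinant, change of coordinates, multiplicity, quotient space or Hilbert function.

\section{Bandlimited curves \& annihilation}
We consider the zero set in $\mathbb R^2/\mathbb Z^2$ of a nonzero function
\begin{equation}
\psi(\mathbf r)=\sum_{\mathbf k\in\Lambda}c_{\mathbf k}\exp(\jj 2\pi\mathbf k^T\mathbf r),\qquad \jj=\sqrt{-1}.
\end{equation}
Here $\Lambda\subset\mathbb Z^2$ is the smallest rectangle containing the support of $\mathbf c$. Its size $K_1\times K_2$ is the \emph{bandwidth} of $\psi$. As in \cite{pj}, $\psi$ is minimal: no function of smaller bandwidth has the same zero set.

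Let $\mathbf x_1,\ldots,\mathbf x_N$ be distinct points of the curve, and let $\Gamma\supseteq\Lambda$ be a rectangle of size $L_1\times L_2$. The feature matrix $\Phi_\Gamma$ has entries $\exp(\jj2\pi\mathbf k^T\mathbf x_i)$, with rows $\mathbf k\in\Gamma$ and columns $i=1,\ldots,N$. If $\psi'$ has the coefficient vector $\mathbf c'\in\mathbb C^{\Gamma}$, then\footnote{In \cite{pj} this sum of squares is printed with plain transposes. For a centered $\Gamma$, the matrices $\Phi_\Gamma\Phi_\Gamma^T$ and $\mathbf Q_\Gamma$ differ by a permutation of rows and have the same null space.}
\begin{equation}
\label{cost}
\sum_{i=1}^N|\psi'(\mathbf x_i)|^2=\mathbf c'^H\mathbf Q_\Gamma\,\mathbf c',\qquad \mathbf Q_\Gamma=\overline{\Phi_\Gamma}\,\Phi_\Gamma^T .
\end{equation}
Hence $\mathbf Q_\Gamma$ and $\Phi_\Gamma^T$ have the same null space, which consists of the functions that vanish at all the samples.

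Translating a frequency rectangle multiplies every function by a nonvanishing exponential, so we may put the lower left corners of $\Lambda$ and $\Gamma$ at the origin. All our functions are then polynomials in $z=e^{\jj2\pi r_1}$ and $w=e^{\jj2\pi r_2}$, and distinct samples give distinct points of $\mathbb C^2$. For $p,q\ge0$, we write
\begin{equation}
\PP(p,q)=\operatorname{span}\{z^sw^t:0\le s<p,\ 0\le t<q\},\qquad \dim\PP(p,q)=pq .
\end{equation}

We use one standard fact from algebra: $\mathbb C[z,w]$ has unique factorization. In particular, an irreducible polynomial that divides a product divides one of the factors. Let $\psi=\psi_1\cdots\psi_J$ be the factorization into irreducibles. No two factors are proportional, since deleting a repeated factor would lower the bandwidth and keep the zero set. We denote the bandwidth of $\psi_\ell$ by $K_1^\ell\times K_2^\ell$, so that its degrees in $z$ and $w$ are $K_1^\ell-1$ and $K_2^\ell-1$. Let $N_\ell$ be the number of samples at which $\psi_\ell$ vanishes. A sample on several components counts for each of them.

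\subsection{Curve recovery: statement of the conditions}
We state the three parts of the theorem with a smaller threshold than in \cite{pj}. The first part assumes that the support is known.

\begin{prop}
\label{known}
Let $\Gamma=\Lambda$, and suppose that
\begin{equation}
\label{condknown}
N_\ell>(K_1^\ell-1)(K_2-1)+(K_2^\ell-1)(K_1-1),\qquad \ell=1,\ldots,J .
\end{equation}
Then $\mathbf c/\|\mathbf c\|$ is, up to a phase, the only unit vector that minimizes \eqref{cost}. In particular, the minimizer determines the curve.
\end{prop}

With a larger rectangle, multiples of $\psi$ also annihilate the samples. The second part says that nothing else does.

\begin{prop}
\label{over}
Let $\Gamma\supseteq\Lambda$, and suppose that
\begin{equation}
\label{cond}
N_\ell>(K_1^\ell-1)(L_2-1)+(K_2^\ell-1)(L_1-1),\qquad \ell=1,\ldots,J .
\end{equation}
Then the null vectors of $\mathbf Q_\Gamma$ are exactly the coefficient vectors of the products $\psi\,\eta$ with $\eta\in\PP(L_1-K_1+1,L_2-K_2+1)$. The common zero set of these products is the curve.
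\end{prop}

The third part involves the number $|\Gamma:\Lambda|=(L_1-K_1+1)(L_2-K_2+1)$ of translates of $\Lambda$ contained in $\Gamma$.

\begin{prop}
\label{rank}
For any samples on the curve,
\begin{equation}
\operatorname{rank}\Phi_\Gamma\le|\Gamma|-|\Gamma:\Lambda| .
\end{equation}
The two sides are equal whenever \eqref{cond} holds.
\end{prop}

The hypothesis in \cite{pj} is
\begin{equation}
\label{old}
N_\ell>(L_1+L_2)(K_1^\ell+K_2^\ell),\qquad \ell=1,\ldots,J,
\end{equation}
with $L_1=K_1$ and $L_2=K_2$ in the first part. It implies \eqref{cond}, so these propositions contain the original ones. Since degrees add under multiplication, the thresholds in \eqref{old} sum to $(L_1+L_2)(K_1+K_2+2(J-1))$, the total given in \cite{pj}. Those in \eqref{cond} sum to $(K_1-1)(L_2-1)+(K_2-1)(L_1-1)$.

\subsection{Proof by counting shifts in a strip}

\begin{lem}
\label{count}
Let $f\in\mathbb C[z,w]$ be irreducible, of degree $a$ in $z$ and $b$ in $w$. Let $g\in\PP(m+1,n+1)$ not be divisible by $f$. If both vanish at $M$ distinct points $(z_i,w_i)\in\mathbb C^2$, then $M\le an+bm$.
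\end{lem}

\begin{proof}
Put $p=M+a+m$. We work in the strip $\PP(p,b+n)$.

The polynomials $f(z_i,\cdot)$ and $g(z_i,\cdot)$ are not both zero. Otherwise $z-z_i$ would divide $f$ and $g$, so the irreducible $f$ would be proportional to $z-z_i$ and would divide $g$. Thus at most $b+n$ of the points lie on the line $z=z_i$, and the Lagrange polynomial
\[
e_i=\prod_{k:\;z_k\ne z_i}(z-z_k)\prod_{k\ne i:\;z_k=z_i}(w-w_k)
\]
belongs to the strip. It vanishes at all the points except the $i$th, where it is nonzero.

The strip also contains $uf$ and $vg$ for all $u\in\PP(p-a,n)$ and $v\in\PP(p-m,b)$. We claim that the linear map
\[
(u,v,\lambda_1,\ldots,\lambda_M)\longmapsto uf+vg+\sum_{i=1}^M\lambda_ie_i
\]
is injective. Suppose that the right side is zero. Evaluating at the $i$th point gives $\lambda_i=0$. Then $f$ divides $vg$, and hence divides $v$. A nonzero multiple of $f$ has degree at least $b$ in $w$, so $v=0$, and finally $u=0$. Comparing dimensions gives
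\[
(p-a)\,n+(p-m)\,b+M\le p\,(b+n),
\]
which is $M\le an+bm$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{known}--\ref{rank}]
Since degrees add, the multiples of $\psi$ in $\PP(L_1,L_2)$ form the space
\[
\psi\cdot\PP(L_1-K_1+1,\;L_2-K_2+1),
\]
of dimension $|\Gamma:\Lambda|$. They vanish at the samples, which proves the rank inequality.

Now assume \eqref{cond}, and let $g\in\PP(L_1,L_2)$ vanish at the samples. Lemma~\ref{count}, with $f=\psi_\ell$, $M=N_\ell$ and $(m,n)=(L_1-1,L_2-1)$, forces each $\psi_\ell$ to divide $g$. These irreducibles are pairwise nonproportional, so $\psi$ divides $g$. The null space is therefore exactly the displayed space, which contains $\psi$ itself. This proves Proposition~\ref{over} and the equality in Proposition~\ref{rank}. For $\Gamma=\Lambda$ the null space is $\mathbb C\psi$, which proves Proposition~\ref{known}.
\end{proof}

\section{Examples}
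The proof is now complete, and this section only examines the size of the threshold. For an irreducible curve of bandwidth $3\times3$ with known support, any $9$ samples suffice by \eqref{condknown}, whereas \eqref{old} asks for $37$. When $\Gamma$ has size $11\times11$, the numbers are $41$ and $133$.

For $J=1$ and any sizes $L_1\ge K_1\ge2$, $L_2\ge K_2\ge2$, the threshold in \eqref{cond} cannot be lowered. Put $(a,b)=(K_1-1,K_2-1)$ and $(m,n)=(L_1-1,L_2-1)$, and take
\begin{equation}
\psi=(z^a-2)\,w^b+2z^a-1,\qquad g=z^mw^n-1 .
\end{equation}
Let $2\zeta^a=1$. The coefficients $z^a-2$ and $2z^a-1$ are coprime, and $\zeta$ is a simple root of the second. Hence $\psi$ is irreducible, by Eisenstein's criterion at $z-\zeta$. It does not divide $g$, because $\psi(\zeta,0)=0$ and $g(\zeta,0)=-1$. In the variable $\mathbf r$, we have $\psi=2\jj\, e^{\jj\pi(ar_1+br_2)}h$ with the real function
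\[
h(\mathbf r)=2\sin\pi(ar_1-br_2)+\sin\pi(ar_1+br_2).
\]
This function has sign $(-1)^k$ wherever $ar_1-br_2=k+\frac12$ with $k\in\mathbb Z$. The curve thus meets every horizontal line and is infinite. By Lemma~\ref{count}, every polynomial that vanishes on it is a multiple of $\psi$. So $\psi$ is minimal, and $g$ does not vanish on the whole curve.

Let $d=\gcd(m,n)$. The zero set of $g$ in $\mathbb R^2/\mathbb Z^2$ consists of $d$ disjoint closed lines. Each is traced once by $\mathbf r_0+t\,(n,-m)/d$ for $0\le t<1$. Over one period, $ar_1-br_2$ increases by the integer $(an+bm)/d$, and we may choose $\mathbf r_0$ so that it starts at $\frac12$. The sign changes of $h$ then give $(an+bm)/d$ zeros on each line. In total we obtain $an+bm$ samples on the curve that are annihilated by $g$. This number is the right side of \eqref{cond}, and the conclusion of Proposition~\ref{over} fails for these samples. When $\Gamma=\Lambda$, so does that of Proposition~\ref{known}.

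Finally, the propositions here and in \cite{pj} are planar, and counting samples is not enough in three dimensions. Take $\psi=e^{\jj2\pi r_3}-1$ and $\Gamma=\{0,1\}^3$. Any number of samples on the line $r_2=r_3=0$ are annihilated by $e^{\jj2\pi r_2}-1$, which is not a multiple of $\psi$.

\section{Conclusion}
The recovery, null space and rank statements of \cite{pj} all follow from one injective linear map into a strip of frequencies. The shifts of two filters fill all but $an+bm$ dimensions of the strip, and each common zero takes up one of the remaining dimensions. This count replaces the appeal to B\'ezout's theorem, and gives the exact worst-case number of samples for irreducible curves.

\end{document}
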